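\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[Theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title[A converse of Azuma's inequality]
{A converse of Azuma's inequality with three martingales and applications to subgaussian series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Subgaussian random variables; martingale square function; exponential integrability; random series; expanders}

\begin{abstract}
We prove that any countable family of subgaussian random variables, whatever its dependence, is on an enlarged probability space the sum of three vector martingales, whose square functions are bounded in each coordinate by a universal multiple of the subgaussian standard. On $2^n$ equally likely points, three fixed dyadic filtrations serve for all random variables, and two do not. We deduce a martingale description, up to a constant depending on $\alpha$, of the series whose increments are subgaussian for a distance $(\sum_{n<k\le m}u_k)^\alpha$, $0<\alpha\le1$. Gaussian series cannot replace the martingales: for $n$ terms, the worst loss is of exact order $\ln\ln n$.
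\end{abstract}

\maketitle

\section{Introduction}

Let $\mathcal X=\{X_k,\ k\ge1\}$ be a sequence of real random variables, $S_0=0$ and $S_n=\sum_1^nX_k$. Write $\tau(X)$ for the subgaussian standard of $X$, the least $c\ge0$ such that $\E e^{\lambda X}\le e^{c^2\lambda^2/2}$ for all real $\lambda$. We study the structure of the series which satisfy
\begin{equation}\label{inc}
\tau(S_m-S_n)\le d_{\tilde u,\alpha}(n,m):=\Bigl(\sum_{k=n+1}^m u_k\Bigr)^{\alpha},\qquad 0\le n<m,
\end{equation}
where $\tilde u=\{u_k\}$ is a positive sequence and $0<\alpha\le1$. Weighted sums of independent subgaussian variables were treated by Chow \cite{chow}, and those of martingale differences by Azuma \cite{az}. Boukhari and Malti \cite{bm} showed that \eqref{inc} alone yields a maximal inequality, and almost sure convergence when $\sum u_k<\infty$. Their examples of processes with subgaussian increments include stochastic integrals with bounded integrand and sums of two dependent Gaussian series. We ask whether constructions of these two kinds produce the whole class.

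The answer is known when all linear combinations of the coordinates are uniformly subgaussian. Building on Talagrand \cite{tal} and Liu \cite{liu}, van Handel \cite{vh} proved that such a vector is dominated in the convex order by a multiple of a standard Gaussian vector; see also \cite{st}. Hua, Song and Tudose \cite{hst} then proved that it is, up to a universal factor, a sum of three standard Gaussian vectors. When only the increments are controlled, the strongest result we know is the Gaussian comparison for the functionals $\max_t(x_t+m_t)$, see \cite[Theorem 1.3]{vh} and \cite{kca}. It gives no representation of the process.

Our main result is proved in section 2. A dyadic martingale with bounded square function is subgaussian, by Azuma's inequality in the form of Chang, Wilson and Wolff \cite{cww}. We show that the uniform space with $2^n$ points carries three dyadic filtrations such that every centered $X$ is a sum of three martingales, one for each filtration, with square functions at most $C\tau(X)$. The constant $C$ is universal, whereas with two filtrations it is at least $c\sqrt n$. The same construction identifies the $L\log L$ norm, uniformly in $n$, with the maximum of three dyadic Hardy norms.

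In section 3 we pass to arbitrary countable families of subgaussian variables. We then write each series satisfying \eqref{inc} as a sum of three martingale transforms, or of four stochastic integrals, whose coefficients obey the increment condition pathwise, up to a constant depending on $\alpha$. The martingales run in an auxiliary time, on an enlarged space. The result extends to the powers $\rho^\alpha$, $\alpha<1$, of doubling metrics, but not to all metrics. We prove that three is optimal only in the setting of section 2.

Section 4 shows that Gaussian series do not generate the class. Comparing a series of $n$ terms with the Gaussian series satisfying \eqref{inc}, in an arbitrary seminorm, costs a factor of order $\ln\ln n$ in the worst case. Thus the theorem of \cite{hst} fails under increment conditions, while its martingale form holds.

\section{Decomposition of $L^\varphi$ along three dyadic filtrations}

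Let $\varphi(x)=e^{x^2}-1$ and $\|X\|_\varphi=\inf\{c>0:\E\varphi(|X|/c)\le1\}$. On centered variables, $\tau$ and $\|\cdot\|_\varphi$ are norms, equivalent up to universal constants \cite{bk}. The letters $C,c$ denote positive universal constants, which we do not try to optimize.

Let $\Omega_n$ be a set of $N=2^n$ points with the uniform probability. A \emph{dyadic filtration} is a sequence of partitions $\mathcal P_k$, $0\le k\le n$, into cells of $2^k$ points, each cell of $\mathcal P_k$ being the union of two cells of $\mathcal P_{k-1}$. Time runs from $k=n$ down to $k=0$. The cells of $\mathcal P_1$ are called \emph{pairs}, and $I_k(x)$ is the cell of $\mathcal P_k$ containing $x$. For a centered function $M$, put
$$
\Delta_kM=\E(M|\mathcal P_{k-1})-\E(M|\mathcal P_k),\qquad Q(M)=\Bigl(\sum_{k=1}^n|\Delta_kM|^2\Bigr)^{1/2}.
$$
Then $M=\sum_k\Delta_kM$, and $\tau(M)\le\|Q(M)\|_\infty$ by \cite{cww}. When several filtrations are present, they are distinguished by a superscript $r$.

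\begin{Theorem}\label{main}
For every $n\ge1$ there are three dyadic filtrations of $\Omega_n$ such that each centered function $X$ can be written $X=M^1+M^2+M^3$, where the $M^r$ are centered and
\begin{equation}\label{dec}
\|Q^r(M^r)\|_\infty\le C\|X\|_\varphi,\qquad \E|\Delta^r_kM^r|\le C2^{-k}\|X\|_\varphi\quad(1\le k\le n).
\end{equation}
In particular, $\tau(X)$ is equivalent, uniformly in $n$, to the infimum of $\sum_r\|Q^r(M^r)\|_\infty$ over all decompositions of $X$ into three centered functions.
\end{Theorem}

The filtrations are chosen at random, as in Pinsker's construction of expanders \cite{pin}. In the next lemma, cells of different filtrations are counted separately.

\begin{Lemma}\label{exp}
There are universal constants $n_0$ and $c_0>0$ such that, for $n\ge n_0$, some three dyadic filtrations of $\Omega_n$ have the following properties for all $A\subset\Omega_n$.
\begin{enumerate}
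\item If $k\ge1$ and $|A|\le2^{-50k}N$, then $A$ meets at least $\frac95|A|$ cells of $\mathcal P^1_k,\mathcal P^2_k,\mathcal P^3_k$.
\item If $|A|\le N/2$, then at least $c_0|A|$ pairs of the three filtrations are split by $A$, that is, have exactly one point in $A$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Pull back a fixed dyadic filtration by three independent uniform permutations. Fix $k$ and a set $A$ with $1\le m=|A|\le2^{-50k}N$. Reveal the images of its points one at a time, for each permutation in turn. At each of the $3m$ steps, the conditional probability of landing in a cell of size $2^k$ already visited by that permutation is at most $q=m2^k/N$. If (1) fails for $A$, this happens more than $6m/5$ times, an event of probability at most $8^mq^{6m/5}$. There are at most $(eN/m)^m$ sets $A$, so (1) fails with probability at most
$$
\sum_{k,m}\bigl(8e\,2^{6k/5}(m/N)^{1/5}\bigr)^m\le\sum_{k,m\ge1}10^{-km}<\frac12 .
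$$

If a set of $m$ points meets $P$ pairs, it splits $2P-3m$ of them. Hence (1) gives (2), with the constant $3/5$, for $m\le2^{-50}N$. Suppose $2^{-50}N<m\le N/2$. Let $h(t)=-t\ln t-(1-t)\ln(1-t)$, and choose $0<c_0<1/2$ with $12h(c_0)\le h(2^{-50})$. For a fixed filtration, a set is determined by its points in split pairs and by its full pairs. So at most $\exp\{Nh(c_0)+\frac N2h(m/N)\}$ sets of size $m$ split no more than $c_0N$ pairs. As $\binom Nm\ge e^{Nh(m/N)}/(N+1)$, the expected number of sets of size $m$ which do so in all three filtrations is at most
$$
\binom Nm^{-2}e^{3Nh(c_0)+\frac32Nh(m/N)}\le(N+1)^2e^{-Nh(2^{-50})/4}.
$$
The sum over $m$ is less than $1/2$ for large $n$.
\end{proof}

For $x\in\Omega_n$ and $1\le k\le n$, the \emph{spike of height $k$ at $x$} is the function
$$
W^r_{x,k}=\sum_{j=1}^k\bigl(2\cdot\mathbf 1_{I^r_{j-1}(x)}-\mathbf 1_{I^r_j(x)}\bigr).
$$
Its $j$-th term is $\Delta_j^rW^r_{x,k}$ and has modulus $\mathbf 1_{I^r_j(x)}$. The spike equals $k$ at $x$, is bounded by $k$, and vanishes outside its \emph{base} $I^r_k(x)$. For $0<\beta\le1$, let $\mathcal A^r_\beta$ be the set of all sums
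$$
\sum_i\pm\,k_i^{\beta-1}W^r_{x_i,k_i}
$$
in which the bases are disjoint and, for each $k\ge1$, at most $4^{1-k}N$ of the heights are $\ge k$. For $M\in\mathcal A^r_\beta$ we have
\begin{equation}\label{atom}
\E|\Delta^r_kM|\le4\cdot2^{-k},\qquad \E|M|\le4,\qquad\text{and}\quad Q^r(M)\le1\ \text{ if }\beta=\tfrac12 .
\end{equation}

The next lemma is the heart of the proof. We sort a test function by size and count collisions along this order, an idea used by Berinde et al.\ \cite{bgiks} for $\ell_1$ estimates on expanders. Here each point is given its own scale, which depends on its rank.

\begin{Lemma}\label{spike}
Take the filtrations of Lemma \ref{exp}, let $0<\beta\le1$ and $\mathcal K=\sum_{r=1}^3\operatorname{conv}\mathcal A^r_\beta$. Every centered $X$ with $\E\exp(|X|^{1/\beta})\le2$ belongs to $C\mathcal K$.
\end{Lemma}

\begin{proof}
Put $\langle f,M\rangle=\sum_xf(x)M(x)$ and $\Theta(f)=\max_{M\in\mathcal K}\langle f,M\rangle$. As $\mathcal K$ is compact and convex, it suffices to prove $\langle f,X\rangle\le C\Theta(f)$ for all $f$. Adding a constant to $f$ changes neither side, so we assume that $0$ is a median of $f$.

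\emph{Step 1.} In each pair of each filtration, put a spike of height one at a point where $f$ is largest. Then
\begin{equation}\label{l1}
\Theta(f)\ge\sum_{r=1}^3\sum_{\{x,y\}\in\mathcal P_1^r}|f(x)-f(y)|\ge c_0\sum_x|f(x)|.
\end{equation}
The second inequality follows by applying Lemma \ref{exp}(2) to $\{f>t\}$ and $\{f<-t\}$ and integrating over $t>0$.

\emph{Step 2.} List the points as $x_1,\dots,x_N$ so that $f_i=|f(x_i)|$ is nonincreasing, and write $f(x_i)=s_if_i$ with $s_i=\pm1$. Set
$$
k_i=\bigl\lfloor\tfrac1{100}\log_2(N/i)\bigr\rfloor,\qquad w_i=k_i^\beta .
$$
At most $2^{-100k}N$ indices satisfy $k_i\ge k$. Call $(i,r)$ \emph{fresh} if $k_i\ge1$ and $x_i\notin I^r_{k_j}(x_j)$ for all $j<i$. Since $k_i$ is nonincreasing, the cells $I^r_{k_i}(x_i)$ of the fresh couples with a given $r$ are disjoint. Therefore
$$
M^r=\sum_{i:\ (i,r)\text{ fresh}}s_ik_i^{\beta-1}W^r_{x_i,k_i}
$$
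belongs to $\mathcal A^r_\beta$. Let $M=M^1+M^2+M^3$ and $\sigma_m=\sum_{i\le m}s_iM(x_i)$. We claim that
\begin{equation}\label{claim}
\sigma_m\ge\tfrac13mw_m-Cm,\qquad1\le m\le N.
\end{equation}
If $k_m<16$, then $N<2^{1600}m$ and $w_m<16$. In this case \eqref{claim} follows from $\sigma_m\ge-12N$, a consequence of \eqref{atom}.

Suppose $\kappa=k_m\ge16$ and put $\ell=\lfloor11\kappa/10\rfloor$. Since $N<2^{100(\kappa+1)}m$,
\begin{equation}\label{tall}
\sum_{j:\,k_j>\ell}k_j2^{k_j}\le N\sum_{k>\ell}2^{-98k}\le2^{101-7\kappa}m\le\frac m{100}.
\end{equation}
Also $m\le2^{-100\kappa}N\le2^{-50\ell}N$. By Lemma \ref{exp}(1), the set $\{x_1,\dots,x_m\}$ meets at least $1.8\,m$ cells of the partitions $\mathcal P^r_\ell$. In each of these cells take the point $x_i$ of least index. If the corresponding $(i,r)$ is not fresh, then $x_i\in I^r_{k_j}(x_j)$ for some $j<i$. Necessarily $k_j>\ell$, for otherwise $x_j$ would lie in the same cell of $\mathcal P_\ell^r$. By \eqref{tall} this occurs at most $m/100$ times for each $r$. So the number $F$ of fresh couples with $i\le m$ is at least $1.77\,m$.

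Each of them contributes $s_iM^r(x_i)=w_i\ge w_m$ to $\sigma_m$. Consider the other $3m-F$ couples. The terms of $M^r$ of height at most $\ell$ have disjoint supports and are bounded by $\ell^\beta\le1.1\,w_m$. The moduli of the remaining terms have a total sum over $\Omega_n$ of at most $m/100$, by \eqref{tall}. Hence
$$
\sigma_m\ge Fw_m-1.1\,(3m-F)w_m-0.03\,m\ge0.38\,mw_m,
$$
which proves \eqref{claim}.

\emph{Step 3.} Jensen's inequality for $t\mapsto\exp(t^{1/\beta})$ and \eqref{claim} give
$$
\sum_{i\le m}|X(x_i)|\le m\bigl(\ln(2N/m)\bigr)^\beta\le71\,m(w_m+1)\le213\,\sigma_m+Cm .
$$
Multiply by $f_m-f_{m+1}\ge0$, where $f_{N+1}=0$, and sum over $m$. We obtain
$$
\langle f,X\rangle\le\sum_if_i|X(x_i)|\le213\,\langle f,M\rangle+C\sum_if_i .
$$
Since $M\in\mathcal K$, \eqref{l1} shows that the right side is at most $C\Theta(f)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
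For $n<n_0$ take any filtrations and $M^1=X$, $M^2=M^3=0$. For $n\ge n_0$ apply Lemma \ref{spike} with $\beta=1/2$ to $X/\|X\|_\varphi$. The bounds \eqref{atom} are preserved by convex combinations.
\end{proof}

\begin{Proposition}\label{two}
For any two dyadic filtrations of $\Omega_n$ there is a centered $X\ne0$ such that every decomposition $X=M^1+M^2$ into centered functions satisfies $\max_r\|Q^r(M^r)\|_\infty\ge c\sqrt n\,\|X\|_\varphi$.
\end{Proposition}

\begin{proof}
The pairs of the two filtrations form alternating cycles. Let $b=\lceil\sqrt n\,\rceil$. Following one cycle, we find distinct points $y_1,\dots,y_{2m}$ with $\{y_{2j-1},y_{2j}\}\in\mathcal P^1_1$ and $\{y_{2j},y_{2j+1}\}\in\mathcal P^2_1$, such that either $m=b$, or $m<b$ and $\{y_{2m},y_1\}\in\mathcal P^2_1$. Put $X(y_j)=(-1)^j$, and $X=0$ elsewhere. Then $\|X\|_\varphi=(\ln(1+\frac N{2m}))^{-1/2}\le C/\sqrt n$.

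Let $\lambda=\max_r\|Q^r(M^r)\|_\infty$. The function $M^r$ varies by at most $2\lambda$ on a pair of $\mathcal P_1^r$, and $|M^2|\le\lambda\sqrt n$. Thus
$$
2m=\langle X,M^1\rangle+\langle X,M^2\rangle\le4m\lambda+2\lambda\sqrt n\,\mathbf 1_{\{m=b\}}\le6m\lambda ,
$$
and $\lambda\ge1/3$.
\end{proof}

The exponent $\beta=1$ gives a second result. It may be compared with Mei's description \cite{mei} of the classical space $BMO$ by two dyadic filtrations. Let $\|M\|_{BMO^r}$ be the largest standard deviation of $M$ on a cell of the $r$-th filtration.

\begin{Corollary}
For the filtrations constructed above and all centered $X$, with universal constants,
$$
\|X\|_{\exp L}\asymp\inf_{X=M^1+M^2+M^3}\sum_r\|M^r\|_{BMO^r},\qquad
\|X\|_{L\log L}\asymp\max_r\E\,Q^r(X).
$$
\end{Corollary}

\begin{proof}
We may assume $n\ge n_0$. Let $M\in\mathcal A^r_1$ and let $I$ be a cell. On $I$, the function $M$ minus its mean is the orthogonal sum of those terms of the spikes which are supported in $I$. For one spike, the sizes of these supports add up to at most twice the largest one, and the largest ones are disjoint. So $\|M\|_{BMO^r}\le\sqrt2$. Lemma \ref{spike} and the John--Nirenberg inequality give the first equivalence. The second is its dual, by Fefferman's duality between the martingale spaces $H^1$ and $BMO$; see \cite{gar} for both facts.
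\end{proof}

\section{Representation of processes with $d$-subgaussian increments}

A process $\{Z_t,\ t\in T\}$ on a metric space $(T,d)$ has $d$-subgaussian increments if $\tau(Z_s-Z_t)\le d(s,t)$ for all $s,t$. All index sets below are countable.

\begin{Definition}\label{rad}
Let $\mathcal G_0\supset\mathcal G_1\supset\cdots$ be $\sigma$-algebras. For $k\ge1$, let $\varepsilon_k$ be a uniform random sign which is $\mathcal G_{k-1}$-measurable and independent of $\mathcal G_k$. A \emph{Rademacher transform} is a process
$$
M_t=\sum_{k\ge1}H_k(t)\,\varepsilon_k,\qquad t\in T,
$$
where $H_k(t)$ is $\mathcal G_k$-measurable and $\sum_kH_k(t)^2$ is bounded for each $t$. It is \emph{controlled by $d$} if, almost surely,
$$
\sum_{k\ge1}\bigl(H_k(s)-H_k(t)\bigr)^2\le d^2(s,t)\qquad\text{for all }s,t\in T.
$$
\end{Definition}

The series converges in $L^2$. Its sum is the terminal value of a martingale in the time $-k$, and the filtration and the signs are the same for all $t$. Conditioning successively on $\mathcal G_1,\mathcal G_2,\dots$ and using $\cosh x\le e^{x^2/2}$, one sees that a transform controlled by $d$ has $d$-subgaussian increments.

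We begin the converse with a family on which no joint assumption is made.

\begin{Theorem}\label{family}
Let $\{X_i,\ i\in I\}$ be a countable family of subgaussian random variables on $\Omega$. On $\Omega\times[0,1]$ there are three Rademacher transforms, each with its own filtration, such that almost surely, for all $i\in I$ and $r=1,2,3$,
$$
X_i=M_i^1+M_i^2+M_i^3,\qquad\sum_kH^r_k(i)^2\le C^2\tau^2(X_i).
$$
\end{Theorem}

\begin{proof}
By homogeneity assume $\|X_i\|_\varphi=1/2$, so that $\E e^{X_i^2}<2$. The strong law of large numbers provides points $y_1,y_2,\dots$ of $\mathbb R^I$ whose empirical measures converge weakly to the law of the family, and along which the averages of $y(i)$ and $e^{y(i)^2}$ converge to their expectations, for each $i$. On $\Omega_n=\{1,\dots,2^n\}$, let $X_i^{(n)}$ be the function $j\mapsto y_j(i)$ minus its mean if this has $\varphi$-norm at most $2$, and $0$ otherwise. For fixed $i$ the first case occurs for all large $n$. Hence $(X^{(n)}_i)_i$ converges in law to $(X_i)_i$.

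Apply Theorem \ref{main} to each $X_i^{(n)}$; the filtrations do not depend on $i$. Let $\varepsilon^r_k$ equal $+1$ and $-1$ on the two halves of each cell of $\mathcal P^r_k$. Then $\Delta^r_kM^r_i=H^r_k(i)\varepsilon^r_k$ with $H^r_k(i)$ measurable for $\mathcal P^r_k$. For $k>n$ take $H^r_k(i)=0$ and new independent signs. By construction and \eqref{dec}:
\begin{enumerate}
\item $\varepsilon^r_k$ is a uniform sign, independent of the $\sigma$-algebra $\mathcal G_k^r$ generated by the $\varepsilon^r_j$, $j>k$, and the $H^r_j(i)$, $j\ge k$, $i\in I$;
\item $\sum_kH^r_k(i)^2\le C^2$;
\item $\E\bigl|X^{(n)}_i-\sum_r\sum_{k\le J}H^r_k(i)\varepsilon_k^r\bigr|\le C2^{-J}$ for all $J\ge1$.
\end{enumerate}
The joint laws of these countably many variables are tight, so a subsequence converges weakly. The three properties pass to the limit, the last two by the portmanteau theorem. Letting $J\to\infty$ gives the decomposition for a copy of the family. The transfer theorem \cite[Theorem 6.10]{kal} realizes it on $\Omega\times[0,1]$.
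\end{proof}

A metric is doubling if each ball is covered by a bounded number of balls of half its radius. We consider two kinds of spaces, with a base point $t_0$:
\begin{itemize}
\item[(a)] $T=\{0,1,2,\dots\}$ or an initial segment of it, $t_0=0$, and $d=d_{\tilde u,\alpha}$ with $0<\alpha\le1$;
\item[(b)] $d=\rho^\alpha$, where $\rho$ is a doubling metric on $T$ and $0<\alpha<1$.
\end{itemize}
Case (b) covers random fields indexed by countable subsets of a Euclidean space. The letter $K$ denotes constants which depend only on $\alpha$ and, in case (b), on the doubling constant. The following expansion is of the type introduced by Ciesielski \cite{cie}.

\begin{Lemma}\label{expand}
In cases \textup{(a)} and \textup{(b)} there are real functions $\Lambda_v$ on $T$, indexed by the couples $v=(z,z')$ of distinct points, such that $\Lambda_v(t_0)=0$ and
\begin{equation}\label{lam}
\sum_v|\Lambda_v(s)-\Lambda_v(t)|\le Kd(s,t),
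\end{equation}
and such that each process with $d$-subgaussian increments and $Z_{t_0}=0$ satisfies
$$
Z_t=\sum_v\Lambda_v(t)\,\xi_v,\qquad\xi_v=\frac{Z_z-Z_{z'}}{d(z,z')}.
$$
\end{Lemma}

\begin{proof}
In case (a) with $\alpha=1$, take $\Lambda_{(k,k-1)}(t)=u_k\mathbf 1_{\{k\le t\}}$ and let the other functions vanish. Case (a) with $\alpha<1$ is contained in (b), because subsets of the line are doubling with a universal constant.

In case (b), let $T_j$ be a maximal $2^{-j}$-separated subset of $(T,\rho)$, for $j\in\mathbb Z$. The functions $(2-2^j\rho(\cdot,z))_+$, $z\in T_j$, have sum at least $1$, and at most $K$ of them are nonzero at any point. Dividing them by their sum gives a partition of unity $\theta_{j,z}$ with
$$
\sum_z|\theta_{j,z}(s)-\theta_{j,z}(t)|\le K\min\bigl(1,2^j\rho(s,t)\bigr).
$$
Put $\theta_{j,z}=0$ for $z\notin T_j$, and $Z^j_t=\sum_z\theta_{j,z}(t)Z_z$. Then
$$
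\tau(Z^j_t-Z_t)\le2^{(1-j)\alpha},\qquad
\tau(Z^j_t-Z^j_{t_0})\le K2^j\rho(t,t_0)\bigl(2^{1-j}+\rho(t,t_0)\bigr)^\alpha .
$$
So $Z^j_t-Z^j_{t_0}$ tends to $Z_t$ as $j\to\infty$, and to $0$ as $j\to-\infty$. With $\pi_{j,v}=\theta_{j+1,z}\theta_{j,z'}$ we have $Z^{j+1}_t-Z^j_t=\sum_v\pi_{j,v}(t)(Z_z-Z_{z'})$, and $\pi_{j,v}=0$ unless $\rho(z,z')\le3\cdot2^{-j}$. Set $\Lambda_v(t)=d(z,z')\sum_j(\pi_{j,v}(t)-\pi_{j,v}(t_0))$. The estimate
$$
\sum_{j,v}d(z,z')|\pi_{j,v}(s)-\pi_{j,v}(t)|\le K\sum_{j\in\mathbb Z}2^{-j\alpha}\min\bigl(1,2^j\rho(s,t)\bigr)\le K\rho^\alpha(s,t)
$$
proves \eqref{lam}. It also allows us to rearrange the telescoping series, which gives the expansion.
\end{proof}

\begin{Theorem}\label{series}
In cases \textup{(a)} and \textup{(b)}, every process with $d$-subgaussian increments and $Z_{t_0}=0$ is, on $\Omega\times[0,1]$, the sum of three Rademacher transforms which vanish at $t_0$ and are controlled by $Kd$. In particular this holds for every series satisfying \eqref{inc}. Conversely, any such sum has $3Kd$-subgaussian increments.
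\end{Theorem}

\begin{proof}
Apply Theorem \ref{family} to the variables $\xi_v$, which satisfy $\tau(\xi_v)\le1$, and put $H^r_k(t)=\sum_v\Lambda_v(t)H^r_k(v)$. The corresponding transforms are $\sum_v\Lambda_v(t)M^r_v$, the series being absolutely convergent in $L^2$, and they add up to $Z_t$. By Minkowski's inequality and \eqref{lam},
$$
\Bigl(\sum_k\bigl(H^r_k(s)-H^r_k(t)\bigr)^2\Bigr)^{1/2}\le C\sum_v|\Lambda_v(s)-\Lambda_v(t)|\le Kd(s,t).
$$
The converse is the triangle inequality for $\tau$.
\end{proof}

\begin{Corollary}\label{ito}
Under the same assumptions, on an enlarged space,
$$
Z_t=\sum_{r=1}^4\int_0^1F^r_x(t)\,dB^r_x,\qquad\int_0^1\bigl(F^r_x(s)-F^r_x(t)\bigr)^2dx\le K^2d^2(s,t)\quad\text{a.s.},
$$
where each $B^r$ is a Brownian motion for a filtration to which all the $F^r(t)$ are adapted.
\end{Corollary}

\begin{proof}
Take new independent variables $U^r_k$, uniform on $[-1,1]$. Then $\varepsilon^r_k+U^r_k$ is uniform on $[-2,2]$, and
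$$
Z_t=\sum_{r=1}^3\sum_kH^r_k(t)(\varepsilon^r_k+U^r_k)-\sum_{r,k}H^r_k(t)U^r_k .
$$
Each of these four sums has the form $\sum_kH_k(t)A_k$ of Definition \ref{rad}, with centered uniform variables $A_k$ in place of signs. For the first three, add the $U^r_j$, $j>k$, to $\mathcal G^r_k$. For the last, enumerate the couples $(r,k)$ and put all the coefficients in every $\sigma$-algebra.

Write $A_k=\psi(g_k)$, with $g_k$ standard normal and $\psi$ smooth, increasing and $2$-Lipschitz. Using independent Brownian bridges, build a Brownian motion $B$ whose increment over $J_k=[2^{-k},2^{1-k})$ is $2^{-k/2}g_k$. It is a Brownian motion for the filtration $\mathcal F_x=\mathcal G_k\vee\sigma(B_y,\ y\le x)$, $x\in J_k$. Clark's formula gives $A_k=\int_{J_k}a_x\,dB_x$ with $a_x=2^{k/2}\E(\psi'(g_k)|\mathcal F_x)$, so that $\int_{J_k}a_x^2\,dx\le4$. Take $F_x(t)=H_k(t)a_x$ on $J_k$.
\end{proof}

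We do not know whether two transforms suffice in Theorem \ref{family}, where the space may be enlarged. The next example shows that Theorem \ref{series} needs some restriction on the metric.

\begin{example}
Let $T=\{-1,1\}^n$, $n\ge2$, and $Z_t=\varepsilon\,t_\omega$, where $\omega$ is uniform on $\{1,\dots,n\}$ and $\varepsilon$ is an independent sign. The metric $d(s,t)=\tau(Z_s-Z_t)$ is at most $2$, and at most $C/\sqrt{\ln n}$ between neighbours. Put $\hat x(i)=2^{-n}\sum_tx_tt_i$, which is unchanged when a constant is added to $x$. Then $\max_i|\hat Z(i)|=1$.

Let $M$ be controlled by $d$, and $Q_i^2=\sum_k\hat H_k(i)^2$. Minkowski's inequality gives $Q_i^2\le C/\ln n$, and Bessel's inequality gives $\sum_iQ_i^2\le4$. By Burkholder's inequality,
$$
\E\max_i\hat M(i)^4\le C\,\E\sum_iQ_i^4\le C/\ln n .
$$
So if $Z-Z_{t_0}$ is a sum of $q$ transforms controlled by $\lambda d$, then $q\lambda\ge c(\ln n)^{1/4}$.
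\end{example}

\section{Weighted sums of subgaussian and of Gaussian random variables}

In this section $d=d_{\tilde u,\alpha}$ and all processes vanish at $0$. Theorem \ref{series} has the following immediate consequence.

\begin{Corollary}\label{transfer}
Let $E$ be a measurable vector space of real sequences. The paths of all series satisfying \eqref{inc} lie almost surely in $E$ if and only if the paths of all Rademacher transforms controlled by $d$ do.
\end{Corollary}

This applies for instance to the convergence to zero of the sums $T_n(\tilde b,\mathcal X)=\sum_kb_{nk}X_k$ considered in \cite{chow,bm}. We now examine whether Gaussian series would do as well. Let $\gamma(n,d)$ be the least constant such that
$$
\E\|(S_1,\dots,S_n)\|\le\gamma(n,d)\,\sup_G\E\|(G_1,\dots,G_n)\|
$$
for every seminorm on $\mathbb R^n$ and every series satisfying \eqref{inc}. The supremum is over all centered Gaussian processes with $\E(G_i-G_j)^2\le d^2(i,j)$, $0\le i,j\le n$.

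\begin{Theorem}\label{gauss}
Let $n\ge16$ and $0<\alpha\le1$. For every $\tilde u$ we have $\gamma(n,d)\le K\ln\ln n$, where $K$ depends only on $\alpha$. If $u_k=1$ for all $k$, then $\gamma(n,d)\ge c\ln\ln n$.
\end{Theorem}

\begin{proof}
For a seminorm on $\mathbb R^D$, let $\Gamma$ be the supremum of $\E\|\eta\|$ over the centered Gaussian vectors $\eta$ whose coordinates have variance at most $1$.

\emph{Upper bound.} We use Lemma \ref{expand} on $\{0,\dots,n\}$, with $D=n(n+1)$ indices $v$. For $\eta$ as above, \eqref{lam} shows that $K^{-1}\sum_v\Lambda_v\eta_v$ is one of the processes $G$. It is therefore enough to prove $\E\|\xi\|\le C\Gamma\ln\ln D$ whenever $\tau(\xi_v)\le1$ for all $v$.

Taking for $\eta$ a Gaussian multiple of a fixed vector shows that $\|y\|\le2\Gamma\max_v|y_v|$. Let $t_l=2^{l+2}$, so that $P(|\xi_v|>t_l)\le2e^{-8\cdot4^l}$, and let $L$ be the least integer with $4^L\ge\ln D$. The vector $(\xi_v\mathbf 1_{\{|\xi_v|\le t_0\}})$ has seminorm at most $8\Gamma$. By the Cauchy--Schwarz inequality, the vector $(\xi_v\mathbf 1_{\{|\xi_v|>t_L\}})$ has expected seminorm at most $2\sqrt2\,\Gamma De^{-4\cdot4^L}\le3\Gamma$. It remains to prove $\E\|Y\|\le C\Gamma$ for each of the $L$ layers $Y_v=\xi_v\mathbf 1_{\{t_l<|\xi_v|\le t_{l+1}\}}$, $0\le l<L$.

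Take $J=2^{4^l}$ independent copies $Y^1,\dots,Y^J$ of $Y$. We have $q_v:=P(Y_v=0)^{J-1}\ge1/2$. Put
$$
V^j_v=q_v^{-1}\,Y^j_v\,\mathbf 1_{\{Y^i_v=0\text{ for all }i\ne j\}} .
$$
The vectors $V^j$ have disjoint supports, their coordinates are bounded by $2t_{l+1}$, and $\E(V^j|Y^j)=Y^j$. Let $g_1,\dots,g_J$ be new independent standard normal variables. Then
$$
2t_{l+1}\Gamma\ge\E\Bigl\|\sum_jg_jV^j\Bigr\|\ge\E\max_j|g_j|\cdot\E\|V^1\|\ge c\,2^l\,\E\|Y\| .
$$
The first inequality is obtained by conditioning on the $V^j$, and the second by averaging over the signs of all the $g_j$ except the one of largest modulus. This proves the upper bound.

\emph{Lower bound.} Fix $L\ge1$ and a field $\mathbb F$ with $N=2^{4^L}$ elements. For $1\le l\le L$ put $p_l=2^{1-4^l}$, and let $\chi_l:\mathbb F\to\{-1,0,1\}$ take each of the values $\pm1$ exactly $p_lN/2$ times. The indices are now $v=(l,a,b)$ with $a,b\in\mathbb F$, $a\ne0$, so $D=LN(N-1)$. With $\omega$ uniform on $\mathbb F$, set
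$$
\xi_{l,a,b}=2^l\chi_l(a\omega+b).
$$
These variables are centered and $\|\xi_v\|_\varphi\le2$. For $y\in\mathbb F$ and $x\in\mathbb R^D$ define
$$
Y_{l,y}(x)=\frac1{p_lN(N-1)}\sum_{a\ne0,\,b}x_{l,a,b}\,\chi_l(ay+b),\qquad
\|x\|=\max_{y\in\mathbb F}\sum_{l=1}^L2^{-l}|Y_{l,y}(x)| .
$$
Since $Y_{l,\omega}(\xi)=2^l$, we always have $\|\xi\|\ge L$. We show that $\Gamma\le11$.

Let $\eta$ be as above, and let $\sigma_{l,y}^2$ be the variance of $Y_{l,y}=Y_{l,y}(\eta)$. Minkowski's inequality gives $\sigma_{l,y}\le1$. For $y\ne y'$ and uniform $(a,b)$, the couple $(ay+b,ay'+b)$ is uniform among couples of distinct elements. So the Gram matrix of the functions $(a,b)\mapsto\chi_l(ay+b)$ has diagonal entries $p_l$ and other entries $-p_l/(N-1)$. Its norm is at most $2p_l$, whence $\sum_y\sigma_{l,y}^2\le2/p_l$. The set $B_l=\{y:\sigma^2_{l,y}>p_l\}$ therefore satisfies
$$
|B_l|\le2p_l^{-2}\le4^{4^l},\qquad
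\E\max_{y\notin B_l}|Y_{l,y}|\le\Bigl(3\sum_{y\notin B_l}\sigma_{l,y}^4\Bigr)^{1/4}\le2 .
$$
Put $R_{j,y}=\sum_{l\ge j}2^{-l}|Y_{l,y}|$. For each $y$, cut the sum over $l$ at the first index $j$, if any, such that $y\in B_j$. This gives
$$
\|\eta\|\le\sum_l2^{-l}\max_{y\notin B_l}|Y_{l,y}|+\max_j\max_{y\in B_j}R_{j,y},
$$
empty maxima being zero. The first term has expectation at most $2$. As $\|R_{j,y}\|_\varphi\le2^{2-j}$, the second exceeds a number $t\ge8$ with probability at most
$$
\sum_{j\ge1}2\cdot4^{4^j}e^{-4^jt^2/16}\le2\sum_{j\ge1}e^{-4^jt^2/32}\le4e^{-t^2/8}.
$$
Its expectation is thus at most $9$, and $\Gamma\le11$.

Finally, number the indices $v$ from $1$ to $D$. Set $X_{2v-1}=c\,\xi_v$, $X_{2v}=-c\,\xi_v$, and $X_k=0$ for $k>2D$, with $c$ so small that $\tau(X_k)\le1/2$. Each partial sum is $0$ or one of the $c\,\xi_v$, so \eqref{inc} holds with $u_k=1$. The increments $G_{2v-1}-G_{2v-2}$ of any process $G$ in the definition of $\gamma$ have variance at most $1$. Applying the seminorm to the increments of odd rank, we get $\gamma(n,d)\ge cL/11$ as soon as $n\ge N^3\ge2D$. For $n\ge2^{12}$ we take the largest such $L$, and for smaller $n$ we use $\gamma(n,d)\ge1$.
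\end{proof}

In contrast with Corollary \ref{transfer}, the gap also appears in almost sure convergence.

\begin{Corollary}
There are a sequence $\mathcal X$, satisfying \eqref{inc} with $u_k=1$ for every $\alpha$, and an array $\tilde b$ with finitely many nonzero entries in each row, such that:
\begin{enumerate}
\item $T_n(\tilde b,g)\to0$ almost surely for every centered Gaussian sequence $g$ with bounded variances, whatever its covariance;
\item $\sup_n|T_n(\tilde b,\mathcal X)|=\infty$ almost surely.
\end{enumerate}
In particular $\mathcal X$ is not a finite sum of such Gaussian sequences, or of mixtures of them, under any coupling.
\end{Corollary}

\begin{proof}
Concatenate the blocks $X_1,\dots,X_{2D}$ built above for $L=j^3$, $j\ge1$. As rows, list block after block the linear forms $j^{-2}\sum_l\pm2^{-l}Y_{l,y}$, for all $y$ and all choices of signs, acting on the terms of odd rank of the $j$-th block. For $\mathcal X$, the largest modulus of these forms is at least $cj$. For a centered Gaussian sequence with variances at most $\sigma^2$, its expectation is at most $11\sigma j^{-2}$, which is summable. This proves (1) and (2). Property (1) is preserved by mixtures and by finite sums, which gives the last assertion.
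\end{proof}

\begin{thebibliography}{99}

\bibitem{az} K. Azuma, Weighted sums of certain dependent random variables, T\^ohoku Math. J. 19 (1967), 357--367.

\bibitem{bgiks} R. Berinde, A. Gilbert, P. Indyk, H. Karloff and M. Strauss, Combining geometry and combinatorics: a unified approach to sparse signal recovery, Proc. 46th Allerton Conference (2008).

\bibitem{bm} F. Boukhari and D. Malti, Convergence of series of strongly integrable random variables and applications, arXiv preprint (2017).

\bibitem{bk} V. V. Buldygin and Yu. V. Kozachenko, Metric characterization of random variables and random processes, Amer. Math. Soc., 2000.

\bibitem{cww} S.-Y. A. Chang, J. M. Wilson and T. H. Wolff, Some weighted norm inequalities concerning the Schr\"odinger operators, Comment. Math. Helv. 60 (1985), 217--246.

\bibitem{chow} Y. S. Chow, Some convergence theorems for independent random variables, Ann. Math. Statist. 37 (1966), 1482--1493.

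\bibitem{cie} Z. Ciesielski, On the isomorphisms of the spaces $H_\alpha$ and $m$, Bull. Acad. Polon. Sci. 8 (1960), 217--222.

\bibitem{gar} A. M. Garsia, Martingale inequalities, Benjamin, 1973.

\bibitem{vh} R. van Handel, On the subgaussian comparison theorem, arXiv:2512.18588.

\bibitem{hst} D. Hua, A. Song and S. Tudose, On Talagrand's convexity conjecture, arXiv:2605.10908.

\bibitem{kal} O. Kallenberg, Foundations of modern probability, 2nd ed., Springer, 2002.

\bibitem{kca} E. M. Khribch and B.-E. Ch\'erief-Abdellatif, Information, estimation and the sub-Gaussian comparison theorem, arXiv:2612.31552.

\bibitem{liu} J. Liu, Simple and sharp generalization bounds via lifting, arXiv:2508.18682.

\bibitem{mei} T. Mei, BMO is the intersection of two translates of dyadic BMO, C. R. Math. Acad. Sci. Paris 336 (2003), 1003--1006.

\bibitem{pin} M. S. Pinsker, On the complexity of a concentrator, Proc. 7th International Teletraffic Congress (1973).

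\bibitem{st} A. Song and M. Talagrand, A very short proof of the subgaussian convex-order comparison theorem, arXiv:2610.07876.

\bibitem{tal} M. Talagrand, Regularity of Gaussian processes, Acta Math. 159 (1987), 99--149.

\end{thebibliography}

\end{document}
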